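# Minimizing Sums of Pseudoconvex Functions by Weighted Supporting Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Supporting hyperplane methods solve mixed integer nonlinear programming (MINLP) problems with one $f^\circ$-pseudoconvex objective function to global optimality. A sum of $k\ge2$ such functions need not be pseudoconvex. The standard general remedy is to enumerate the values of $k-1$ terms, which takes of the order of $\varepsilon^{-(k-1)}$ subproblems for accuracy $\varepsilon$.

We show that the exponent can be halved when the terms have Lipschitz gradients and satisfy a known slope bound of Kurdyka–Łojasiewicz type. Such a bound exists for terms without stationary points and for real analytic terms. More generally, under the slope bound and for fixed $k$, Hölder exponent $\nu\in[0,1]$ leads to $O(\varepsilon^{-(k-1)/(1+\nu)}\log(1/\varepsilon))$ runs of a hyperplane method. The constant depends on the regularity bounds and the diameter of the domain, but not on the number of variables. The main tool is an inequality by which one scalar per term determines valid weights for all of its supporting hyperplanes.

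The exponent is optimal for the number of function evaluations, even for randomized algorithms. The lower bound uses $k-1$ continuous variables if $\nu=1$, and $O(k\log(1/\varepsilon))$ otherwise. Without the slope bound, two smooth terms can require nearly $1/\varepsilon$ evaluations.

**Keywords:** MINLP; Generalized convexity; Sum of ratios; Supporting hyperplanes; Cutting planes; Oracle complexity

## 1 Introduction

Cutting plane and supporting hyperplane methods need convex level sets rather than convex functions. For this reason they have been extended from convex to pseudoconvex MINLP problems. In the $\alpha$ECP method [7, 22], the gradient in each cut is multiplied by its own factor $\alpha$, which is increased until the cut can be trusted. Westerlund, Eronen and Mäkelä [21] proved that the extended supporting hyperplane (ESH) method converges for a nonsmooth $f^\circ$-pseudoconvex objective function and $f^\circ$-pseudoconvex constraints.

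The main limitation of this theory is that pseudoconvexity is lost under addition. As noted in [21], even the epigraph function $f(x)-\mu$ may fail to be pseudoconvex. The scheduling example of that paper minimizes a sum of four pseudoconvex functions, and it is covered because this particular sum is itself pseudoconvex. In general a sum has many local minima. The best known case is the sum-of-ratios problem [18], which is NP-hard already for one ratio plus a convex function [8].

A sum with a fixed number $k$ of terms can be minimized by prescribing levels for $k-1$ of them on a grid and minimizing the last one. Approximation schemes based on this idea are given in [5, 13]. For terms accessible only through values and subgradients, the resulting order $\varepsilon^{-(k-1)}$ is the best published bound on the number of subproblems that we know to hold in every dimension. More can be done with an algebraic description. For a quadratic function with $k$ negative eigenvalues, $O(\varepsilon^{-k/2})$ convex problems suffice [20]. A ratio with given numerator and denominator can be convexified by fixing one auxiliary variable [19]. The incremental subgradient methods of [10] need no such description, but they rely on a common minimizer of the terms.

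In this paper we show that the auxiliary variable exists for every smooth pseudoconvex function, and that it can be used without knowing a formula for the function. Let $u_j(x)$ be the unit normal of the level set of the term $f_j$ at $x$. For a suitable vector $s\in\mathbb R^k$, the hyperplanes with normals

$$\sum_{j=1}^k\sqrt{\max\{f_j(x)-s_j,0\}}\;u_j(x)$$

do not cut off a given global minimizer of the sum. Two further facts make the search for $s$ short. An error in $s$ causes only a second order error in the objective value, and one coordinate of $s$ can be eliminated because a hyperplane does not depend on the length of its normal.

Consider $n$ variables, of which $p$ are integers. Suppose that the terms have $\nu$-Hölder gradients near the linearly constrained set and satisfy the slope bound (A3) below. For fixed $k$ and fixed, known regularity and size bounds, our algorithm finds an $\varepsilon$-solution with

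$$O\big(2^p\,n^2\,\varepsilon^{-(k-1)/(1+\nu)}\log^2(1/\varepsilon)\big)$$

evaluations, all at points satisfying the integer requirements (Theorem 4.6). Conversely, $\Omega(2^p\varepsilon^{-(k-1)/(1+\nu)})$ evaluations are necessary with $O(k\log(1/\varepsilon))$ continuous variables, and with $k-1$ of them if $\nu=1$ (Theorem 6.2). The slope bound cannot be omitted, even for $k=2$ (Theorem 6.4). These results count subproblems and evaluations. They do not bound the work of solving the mixed integer linear programming (MILP) problems or of computing centerpoints.

Several ideas are taken from earlier work. Nesterov's analysis of normalized subgradients [15, Section 3.2] places a ball around a minimizer inside a level set. Lemma 4.1 uses the same geometry, with balls centered at the vertex of an upper paraboloid, as in Lasry–Lions regularization [11]. Hölder bounds are turned into inexact quadratic bounds as in [6, 16]. The centerpoint rule is due to Basu and Oertel [3], and the factor $2^p$ is known to be necessary for convex problems [2]. The integral in the slope bound is the one studied in [4].

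Section 2 contains the preliminaries. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 treats the epigraph constraint, and Section 6 gives the lower bounds.

## 2 Preliminaries

The norm is Euclidean and $t_+=\max\{t,0\}$. The Clarke subdifferential of a locally Lipschitz function $f$ is denoted by $\partial f$. If $f$ is $K$-Lipschitz on an open set, its subgradients there have norm at most $K$.

**DEFINITION 2.1.** A locally Lipschitz function $f$ on an open convex set $\Omega$ is *$f^\circ$-pseudoconvex* if, for all $x,y\in\Omega$,

$$f(y)<f(x)\quad\text{implies}\quad \xi^T(y-x)<0\ \text{ for all }\xi\in\partial f(x).$$

A continuously differentiable function with this property is called *pseudoconvex*. A continuously differentiable function with convex level sets and no stationary point is pseudoconvex.

Throughout, $Y=\mathbb Z^p\times\mathbb R^{n-p}$ and $h_Y=2^p(n-p+1)$. We need the mixed integer Helly theorem.

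**THEOREM 2.2.** *If every $h_Y$ or fewer members of a finite family of convex sets in $\mathbb R^n$ have a common point in $Y$, then the whole family has a common point in $Y$.*

*Proof.* See [1, 9]. □

The following consequence is a special case of the results in [3].

**LEMMA 2.3.** *Let $Z\subset Y$ be finite and nonempty. There is a point $x\in Y\cap\operatorname{conv}Z$, called a centerpoint, such that every closed halfspace containing $x$ contains at least $|Z|/h_Y$ points of $Z$.*

*Proof.* Consider the subsets of $Z$ with more than $(1-1/h_Y)|Z|$ elements. Any $h_Y$ of them share a point. By Theorem 2.2, their convex hulls have a common point $x\in Y$. If a closed halfspace contains fewer than $|Z|/h_Y$ points of $Z$, one of these hulls lies in its complement, so the halfspace does not contain $x$. □

## 3 A hyperplane method for a sum of $f^\circ$-pseudoconvex functions

Let $k\ge2$ and consider the problem

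$$\min\ F(x)=\sum_{j=1}^k f_j(x)\qquad\text{s.t.}\quad g(x)\le0,\quad x\in L\cap Y. \tag{P}$$

Here $L$ is a compact polytope of diameter at most $D$. Several nonlinear constraints can be included by taking their maximum. We assume that (P) is feasible, and we fix a global minimizer $x^*$ with value $F^*$. An *$\varepsilon$-solution* is a point $x\in L\cap Y$ with $g(x)\le\varepsilon$ and $F(x)\le F^*+\varepsilon$.

Let $0<r\le D$, and let $\Omega$ be an open convex set containing all points within distance $r$ of $L$. The data in the following assumptions are known to the algorithm.

**(A1)** The functions $f_j$ and $g$ are $f^\circ$-pseudoconvex and $K$-Lipschitz on $\Omega$.

**(A2)** There are $\nu\in[0,1]$ and $H>0$ such that

$$f_j(y+d)\le f_j(y)+\zeta^Td+H\|d\|^{1+\nu}$$

for all $y\in L$, $\zeta\in\partial f_j(y)$ and $\|d\|\le r$.

**(A3)** There are intervals $[a_j,b_j]\supset f_j(L)$, nondecreasing functions $\gamma_j:[a_j,b_j]\to[0,K]$ and a number $\ell<\infty$ such that

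$$\|\zeta\|\ge\gamma_j(f_j(y))\ \text{ for } y\in L,\ \zeta\in\partial f_j(y),\qquad \int_{a_j}^{b_j}\frac{dt}{\gamma_j(t)}\le\ell .$$

For $\nu=0$, assumption (A2) follows from (A1) with $H=2K$. For $\nu>0$ it holds if the gradients are $\nu$-Hölder continuous.

Assumption (A3) holds with a constant $\gamma_j$ if $f_j$ has no stationary point in $L$. It also holds if $f_j$ is real analytic. Indeed, every stationary point of $f_j$ is a global minimizer. With $a_j=\min_L f_j$, the Łojasiewicz inequality (see [4]) and compactness therefore give $\gamma_j(t)=c(t-a_j)^\vartheta$ for some $c>0$ and $\vartheta<1$.

An *evaluation* at $x$ returns the value and one subgradient of each function. Let $u_j(x)$ be the returned subgradient of $f_j$ divided by its norm, and put $u_j(x)=0$ if the subgradient is zero. For $s\in\mathbb R^k$ define

$$v_s(x)=\sum_{j=1}^k\sqrt{(f_j(x)-s_j)_+}\;u_j(x). \tag{1}$$

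The basic procedure uses $v_s(x)$ in place of a subgradient of the objective function.

---

**Algorithm 3.1** One run

Give $s\in\mathbb R^k$ and $\eta>0$. Set $i=1$.

1. If no $x\in L\cap Y$ satisfies $\xi_l^T(x-x^l)\le-\eta$ for all $l<i$, stop.
2. Choose $x^i\in L\cap Y$ by the MILP rule or the centerpoint rule, and evaluate the functions at $x^i$.
3. If $g(x^i)>\varepsilon$, let $v$ be the subgradient of $g$. Otherwise record $x^i$ and let $v=v_s(x^i)$.
4. If $v=0$, stop. Otherwise set $\xi_i=v/\|v\|$, increase $i$ by one and go to step 1.

---

The same rule is used throughout a run. The *MILP rule* starts from any point of $L\cap Y$ and afterwards solves

$$\min\ \mu\qquad\text{s.t.}\quad \xi_l^T(x-x^l)\le\mu\quad(l<i),\qquad x\in L\cap Y.$$

This is the type of subproblem used in [21], and its optimal value also decides step 1.

For the *centerpoint rule*, fix a maximal set $Z\subset L\cap Y$ whose points have mutual distances at least $\eta/2$. Then $x^i$ is a centerpoint of

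$$Z_i=\{z\in Z\mid \xi_l^T(z-x^l)<0\text{ for all }l<i\}.$$

It remains to specify the vectors $s$. For $0<\delta\le KD$ put

$$\rho=\rho(\delta)=\min\left\{\Big(\frac\delta H\Big)^{1/(1+\nu)},\ \frac r2\sqrt{\frac{\delta}{KD}}\right\},\qquad \Lambda_0=\frac{\delta}{\rho^2}. \tag{2}$$

Then $\rho\le r$ and $\Lambda_0\ge 4KD/r^2$.

For each $j$, let $t_0=a_j$ and $t_{i+1}=t_i+\delta+\rho\gamma_j(t_i)$, ending with the first point $t_i\ge b_j$. The grid $S_j(\delta)$ consists of all the numbers $t_i+\delta$, together with

$$a_j+\delta-i^2\delta,\qquad 1\le i\le \rho K/(2\delta).$$

For $\Delta>0$, the set $O(\Delta)$ of *offsets* consists of the numbers

$$\pm\Delta\Big[\Big(1+\frac1{400k^2}\Big)^i-1\Big],\qquad i=0,1,\dots,$$

ending with the first pair of absolute value at least $2kKD$.

---

**Algorithm 3.2** The weighted hyperplane algorithm

Give $0<\varepsilon<kKD$. Set $\eta_0=\min\{\varepsilon/K,r\}$ and $\Delta=kKD$.

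1. Perform one run with $s=(b_1,\dots,b_k)$ and $\eta=\eta_0$.
2. Let $U$ be the least value of $F$ at a recorded point. If $\Delta\le\varepsilon$, return that point.
3. Set $\delta=\Delta/(200k^2)$ and $\eta=\min\{\eta_0,\rho(\delta)^2/r\}$.
4. For every index $q$, every choice of $s_j\in S_j(\delta)$ for $j\ne q$, and every $o\in O(\Delta)$, perform one run with $s_q=U+o-\sum_{j\ne q}s_j$.
5. Halve $\Delta$ and go to step 2.

---

One pass through steps 3 and 4 is called a *stage*. The runs of a stage are independent of each other.

## 4 The convergence proof

We first prove an inequality for a single term. We then show that in each stage one of the vectors $s$ gives accurate cuts for all terms simultaneously. The corresponding run cannot stop before it has halved the error bound $\Delta$.

In the first three lemmas $f$ is one of the terms, and the index $j$ is omitted.

**LEMMA 4.1.** *Let $y\in L$, $\zeta\in\partial f(y)$, $\delta\ge0$ and $\Lambda\ge4KD/r^2$. Suppose that*

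$$f(y+d)\le f(y)+\delta+\zeta^Td+\Lambda\|d\|^2\qquad\text{for }\|d\|\le r. \tag{3}$$

*Define*

$$\sigma=f(y)+\delta-\frac{\|\zeta\|^2}{4\Lambda}, \tag{4}$$

*and let $s=\sigma+e$ with $e\ge0$. For every $x\in L$, the weight $w=\sqrt{(f(x)-s)_+}$ satisfies $w\le r\sqrt\Lambda$ and*

$$f(x)+2\sqrt\Lambda\,w\,u(x)^T(y-x)\le f(y)+\delta+\min\left\{e,\frac{4\Lambda e^2}{\|\zeta\|^2}\right\}. \tag{5}$$

*The quotient is interpreted as $+\infty$ if $\zeta=0$.*

*Proof.* Put $B=\|\zeta\|/(2\sqrt\Lambda)$, so that $f(y)+\delta=\sigma+B^2$. Let $R$ be the left hand side of (5) minus $f(y)+\delta$. We must show that $R\le e$, and that $R\le e^2/B^2$ when $B>0$. We will use the elementary inequality

$$e-B^2/4\le e^2/B^2. \tag{6}$$

If $w=0$, then $f(x)\le\sigma+e$ and $R\le e-B^2$, which proves both bounds.

Suppose that $w>0$, and put $A=\sqrt{f(x)-\sigma}$. Then $A^2=w^2+e$. With $z=y-\zeta/(2\Lambda)$, inequality (3) reads

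$$f(y')\le\sigma+\Lambda\|y'-z\|^2\qquad\text{for }\|y'-y\|\le r.$$

We have $\|z-y\|=B/\sqrt\Lambda\le K/(2\Lambda)\le r/8$. Moreover $A^2\le KD+B^2$, so $A/\sqrt\Lambda\le r/2+r/8$. In particular $w\le r\sqrt\Lambda$.

The open ball with center $z$ and radius $A/\sqrt\Lambda$ thus lies within distance $r$ of $y$, and $f<f(x)$ on this ball. By Definition 2.1, the subgradient at $x$ is nonzero and

$$u(x)^T(z-x)+A/\sqrt\Lambda\le0.$$

Since $u(x)^T(y-z)\le B/\sqrt\Lambda$, we obtain $\sqrt\Lambda\,u(x)^T(y-x)\le B-A$. Consequently

$$R\le A^2-B^2+2w(B-A)=(A-w)^2-(B-w)^2.$$

As $(A-w)^2\le A^2-w^2=e$, this gives $R\le e$.

If $w\ge B/2>0$, then $A-w=e/(A+w)\le e/B$, and hence $R\le e^2/B^2$. If $w<B/2$, then $R\le e-B^2/4$, and (6) applies. □

Note that (5) also holds when $f(y)>f(x)$, a case in which Definition 2.1 alone gives no information. This is what allows the inequalities of different terms to be added.

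**LEMMA 4.2.** *Let $0<\delta\le KD$ and $\Lambda_0\le\Lambda\le2\Lambda_0$. Then (3) holds for all $y\in L$ and $\zeta\in\partial f(y)$. If, in addition,*

$$0\le e\le c(\delta+\rho\|\zeta\|)$$

*for some $c\ge1$, the right hand side of (5) is at most $f(y)+33c^2\delta$.*

*Proof.* By (2),

$$H\|d\|^{1+\nu}\le H\rho^{1+\nu}\big(1+\|d\|^2/\rho^2\big)\le\delta+\Lambda_0\|d\|^2.$$

Thus (A2) implies (3). If $\rho\|\zeta\|\le\delta$, then $e\le2c\delta$. Otherwise $e\le2c\rho\|\zeta\|$, and

$$4\Lambda e^2/\|\zeta\|^2\le32c^2\Lambda_0\rho^2=32c^2\delta.\qquad□$$

**LEMMA 4.3.** *Let $0<\delta\le KD$. Then $|S(\delta)|\le3(\ell+r)/\rho$. For all $y\in L$, $\zeta\in\partial f(y)$ and $\Lambda\ge\Lambda_0$, there is $s\in S(\delta)$ with*

$$0\le s-\sigma\le\delta+\rho\|\zeta\|,$$

*where $\sigma$ is given by (4).*

*Proof.* Put $\sigma'=\sigma-\delta\le f(y)$. If $\sigma'>a$, take the first $t_i\ge\sigma'$. Since $t_{i-1}<f(y)$ and $\gamma$ is nondecreasing,

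$$t_i-\sigma'\le\delta+\rho\gamma(t_{i-1})\le\delta+\rho\|\zeta\|.$$

If $\sigma'\le a$, then $a-\sigma'\le\rho^2\|\zeta\|^2/(4\delta)$. The integer $i=\lfloor\sqrt{(a-\sigma')/\delta}\rfloor$ is therefore at most $\rho\|\zeta\|/(2\delta)$, and

$$0\le a-i^2\delta-\sigma'\le(2i+1)\delta\le\delta+\rho\|\zeta\|.$$

In both cases, adding $\delta$ gives the required grid point.

To count the points, write $d_i=\delta+\rho\gamma(t_i)$. Whenever $t_{i+1}<b$,

$$\int_{t_i}^{t_{i+1}}\frac{dt}{\rho\gamma(t)}\ge\frac{d_i}{d_{i+1}}.$$

Hence at most $2\ell/\rho$ such indices have $d_{i+1}\le2d_i$. The steps $d_i$ are nondecreasing and lie in $[\delta,\delta+\rho K]$, so at most $\log_2(1+\rho K/\delta)$ such indices have $d_{i+1}>2d_i$. Finally,

$$\frac{\rho K}{\delta}=\frac K{\Lambda_0\rho}\le\frac r{4\rho}.$$

It follows that $|S(\delta)|\le2\ell/\rho+r/(2\rho)+r/(8\rho)+2\le3(\ell+r)/\rho$. □

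Independent grids for all $k$ coordinates would already give a convergent method. The next lemma saves one coordinate by using the freedom in $\Lambda$, which does not occur in (1).

**LEMMA 4.4.** *Suppose that $F^*\le U\le F^*+\Delta$ at the beginning of a stage. Then one of the vectors $s$ of this stage has the following property. If $x\in L$ and $F(x)>F^*+\Delta/2$, then $v_s(x)\ne0$ and*

$$\frac{v_s(x)^T(x^*-x)}{\|v_s(x)\|}\le-\frac{\rho^2}{r}.$$

*Proof.* Choose $\zeta_j\in\partial f_j(x^*)$, and let $q$ be an index with $\|\zeta_q\|$ largest. Denote by $\sigma_j(\Lambda)$ the number (4) for $f_j$ at $y=x^*$. Put

$$h=\frac1{4\Lambda_0}\sum_j\|\zeta_j\|^2,\qquad E=(k-1)(\delta+\rho\|\zeta_q\|).$$

We claim that there are $\Lambda\in[\Lambda_0,2\Lambda_0]$ and $o\in O(\Delta)$ with

$$E\le U+o-\sum_j\sigma_j(\Lambda)\le E+\delta. \tag{7}$$

We have $\sum_j\sigma_j(\Lambda)=F^*+k\delta-h\Lambda_0/\Lambda$. It therefore suffices to find an offset in the interval

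$$J=[c-h,\ c-h/2+\delta],\qquad c=F^*-U+k\delta+E.$$

Since $k\rho\|\zeta_q\|\le2k\sqrt{\delta h}\le k^2\delta+h$, we have $-\Delta\le c\le(k^2+2k)\delta+h$. Hence $J\subset[-\Delta-h,\Delta+h]$. Both $\Delta$ and $h$ are at most $kKD$, so $J$ lies between the smallest and the largest offset.

Suppose that $J$ contains no offset. Then it lies strictly between two consecutive offsets. The one nearer to zero has absolute value at most $\Delta+h$, so their distance is at most

$$\frac{2\Delta+h}{400k^2}\le\delta+\frac h2.$$

The last number is the length of $J$. This contradiction proves the claim.

Fix $\Lambda$ and $o$ as in (7). For $j\ne q$, choose $s_j$ by Lemma 4.3. The errors $s_j-\sigma_j(\Lambda)$ are nonnegative and their sum is at most $E$. By (7), the remaining coordinate satisfies

$$0\le s_q-\sigma_q(\Lambda)\le E+\delta\le k(\delta+\rho\|\zeta_q\|).$$

Apply Lemmas 4.1 and 4.2 to each term and add the inequalities. For all $x\in L$,

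$$F(x)+2\sqrt\Lambda\,v_s(x)^T(x^*-x)\le F^*+33(k-1+k^2)\delta\le F^*+\Delta/4.$$

Lemma 4.1 also gives $\|v_s(x)\|\le kr\sqrt\Lambda$. If $F(x)>F^*+\Delta/2$, it follows that $v_s(x)\ne0$ and

$$\frac{v_s(x)^T(x^*-x)}{\|v_s(x)\|}\le-\frac{\Delta}{8kr\Lambda}\le-\frac{\Delta\rho^2}{16kr\delta}\le-\frac{\rho^2}r.\qquad□$$

**LEMMA 4.5.** *With either rule, every run stops after finitely many iterations. With the centerpoint rule it uses at most $1+h_Y\,n\ln(1+4D/\eta)$ evaluations.*

*Proof.* With the MILP rule, the point $x^i$ satisfies the inequalities of step 1. It therefore has distance at least $\eta$ from all earlier points, and compactness of $L$ gives termination.

For the centerpoint rule, a volume comparison gives $|Z|\le(1+4D/\eta)^n$. Every point of $L\cap Y$ is within distance $\eta/2$ of $Z$, so $Z_i\ne\emptyset$ whenever step 2 is reached. Lemma 2.3 gives $|Z_{i+1}|\le(1-1/h_Y)|Z_i|$, and the bound follows. □

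We can now state the main result.

**THEOREM 4.6.** *Assume (A1)–(A3). With either rule, Algorithm 3.2 returns an $\varepsilon$-solution of (P). It evaluates the functions only on $L\cap Y$, and it performs at most*

$$C\,k^3\log\frac{2kKD}{\varepsilon}\,\left(\frac{3(\ell+r)}{\rho\big(\varepsilon/(200k^2)\big)}\right)^{k-1} \tag{8}$$

*runs, where $C$ is an absolute constant.*

*In particular, for fixed $k,K,H,D,r,\ell$ the number of runs is $O(\varepsilon^{-(k-1)/(1+\nu)}\log(1/\varepsilon))$. With the centerpoint rule the number of evaluations is*

$$O\big(2^pn^2\,\varepsilon^{-(k-1)/(1+\nu)}\log^2(1/\varepsilon)\big).$$

*Proof.* Suppose that $g(x^i)>\varepsilon$. On the ball of radius $\eta_0$ around $x^*$ we have $g\le\varepsilon<g(x^i)$. By Definition 2.1, the subgradient of $g$ at $x^i$ is nonzero and $\xi_i^T(x^*-x^i)\le-\eta_0$. Thus $x^*$ satisfies every inequality that is generated from the constraint.

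It follows that the initial run cannot stop before recording a point. Any recorded point lies in $L$, so $U\le F^*+kKD$.

We show by induction that $U\le F^*+\Delta$ at every visit to step 2 of Algorithm 3.2. If $U\le F^*+\Delta/2$ already, the bound holds after the stage. Otherwise consider the run given by Lemma 4.4. As long as this run has recorded no point with $F\le F^*+\Delta/2$, all its vectors $v$ are nonzero and $x^*$ satisfies all its inequalities. Neither stopping test can then be met. By Lemma 4.5 the run does stop, so it records such a point. This completes the induction, and the returned point is an $\varepsilon$-solution.

In every stage $\Delta>\varepsilon$, and therefore $|O(\Delta)|=O(k^2\log(2kKD/\varepsilon))$. By Lemma 4.3, a stage has at most $k\,|O(\Delta)|\,(3(\ell+r)/\rho)^{k-1}$ runs. Since $\rho(2\delta)\ge\sqrt2\,\rho(\delta)$, the sum over the stages is bounded by a geometric series, which gives (8). The remaining statements follow from (2) and Lemma 4.5. □

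The finiteness of $\ell$ was used only to count the grid points. If no slope bound is available, one may take $\gamma_j=0$. Then $|S_j(\delta)|=O(1/\delta)$, and the algorithm returns an $\varepsilon$-solution after $O(\varepsilon^{-(k-1)}\log(1/\varepsilon))$ runs.

## 5 The epigraph constraint

The constraint $f(x)-\mu\le0$ need not define a convex set. Lemma 4.1 shows that it is close to a short disjunction of convex constraints. For a given $\Lambda$ and $s\in\mathbb R$, define

$$G_s(y)=\sup_{x\in L}\Big\{f(x)+2\sqrt{\Lambda(f(x)-s)_+}\;u(x)^T(y-x)\Big\}.$$

This function is finite and convex. The affine functions in the supremum have the form of the $\alpha$-cutting planes of [22], but all their factors are determined by the single number $s$.

**THEOREM 5.1.** *Let $f$ satisfy (A1) and (A2).*

*(i) If $\nu=1$ and $\Lambda=\max\{H,4KD/r^2\}$, then $f=\min_{s\in\mathbb R}G_s$ on $L$.*

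*(ii) If (A3) also holds, $0<\delta\le KD$ and $\Lambda=\Lambda_0$, then*

$$f\le\min_{s\in S(\delta)}G_s\le f+33\delta\qquad\text{on }L.$$

*The number of convex functions in this minimum is at most $3(\ell+r)/\rho(\delta)=O(\delta^{-1/(1+\nu)})$, in every dimension.*

*Proof.* Taking $x=y$ gives $G_s(y)\ge f(y)$ for every $s$. For (i), apply Lemma 4.1 with $\delta=e=0$. For (ii), choose $s$ by Lemma 4.3 and apply Lemmas 4.1 and 4.2 with $c=1$. □

The theorem can also be used when pseudoconvex terms are added to convex functions or occur in sums in the constraints. Once one value of $s$ has been fixed for each term, the approximating problem is a convex MINLP problem.

## 6 Worst-case examples

In this section an algorithm may be randomized, may evaluate the functions anywhere in $\Omega$, and may obtain all existing derivatives of each term. It must return an $\varepsilon$-solution with probability at least $2/3$. None of the examples has a nonlinear constraint. We use the classical argument of hiding a small perturbation [14].

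**LEMMA 6.1.** *Suppose that a reference problem has $F\ge0$ on its feasible set. Suppose that $T$ problems with the same feasible set and known data have optimal values below $-\varepsilon$, and that their terms differ from the reference terms only on pairwise disjoint closed sets. Then every algorithm needs at least $2T/3-1$ evaluations in the worst case on these problems.*

*Proof.* Fix the random choices of an algorithm that makes at most $Q$ evaluations, and run it on the reference problem. Its evaluation points and its output meet at most $Q+1$ of the closed sets. On each remaining problem it returns the same point, which is not an $\varepsilon$-solution. Averaging over the random choices gives $(Q+1)/T\ge2/3$. □

The perturbations are built from the $C^2$ function

$$\beta(x)=\tfrac1{200}\big(1-9\|x\|^2\big)_+^3 .$$

In every dimension it vanishes for $\|x\|\ge1/3$, and it satisfies $\|\nabla^2\beta\|\le2$ and $\|\nabla\beta\|\le2/3$.

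### 6.1 Optimality of the exponent

**THEOREM 6.2.** *Let $k\ge2$, $p\ge0$ and $\nu\in[0,1]$. For all sufficiently small $\varepsilon$, every algorithm needs at least*

$$c_k\,2^p\,\varepsilon^{-(k-1)/(1+\nu)}$$

*evaluations on a class of problems satisfying (A1)–(A3), where $c_k>0$ depends only on $k$. In these problems $L$ is a box, the integer variables are binary, $r=1$ and $D=2\sqrt n$. The class can be chosen in either of the following ways.*

*(i) $n=p+O(k\log(1/\varepsilon))$, and $K,H,\ell$ depend only on $k$.*

*(ii) If $\nu=1$, then $n=p+k-1$, and $K,H,\ell$ depend only on $n$.*

*Proof.* (i) Let $N=2^m$ and $\kappa=c_1N^{-1-\nu}$, where $c_1\in(0,1]$ is a small absolute constant. Order the vertices of $[0,1]^m$ so that consecutive vertices are adjacent. Moving smoothly along the edges gives a curve $\pi:\mathbb R\to[0,1]^m$ that visits all vertices for $t\in[0,1]$. We may arrange that $\|\pi'\|=O(N)$ and $\|\pi''\|=O(N^2)$, and that at any time at most one coordinate has nonzero derivatives.

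For $z\in(-2,3)^m$, put

$$\Phi(t,z)=t+\kappa\big(\|z\|^2-\|z-\pi(t)\|^2\big).$$

This function is affine in $z$. With absolute constants,

$$|\Phi_t-1|+\|\Phi_z\|+\|\Phi_{tz}\|=O(\kappa N),\qquad |\Phi_{tt}|=O(\kappa N^2).$$

Choose $c_1$ so that $|\Phi_t-1|\le1/2$. For $w\in\mathbb R$, define $\varphi(w,z)$ as the solution $t$ of $\Phi(t,z)=w$. The level sets of $\varphi$ are given by linear inequalities, and $\varphi_w\ge2/3$. Thus $\varphi$ is pseudoconvex.

Implicit differentiation gives $\|\nabla\varphi-(1,0)\|=O(\kappa N)$ and $\|\nabla^2\varphi\|=O(\kappa N^2)$. At two points at distance $d$, the gradients therefore differ by

$$O\big(\kappa N\min\{1,Nd\}\big)=O(d^\nu).$$

This proves (A2). By the definition of $\varphi$,

$$\varphi(w,z)-w+\kappa\|z\|^2=\kappa\|z-\pi(\varphi(w,z))\|^2. \tag{9}$$

Take continuous variables $w_j\in[0,2]$ and $z^j\in[0,1]^m$ for $j<k$, and binary variables $y_1,\dots,y_p$. Let $\Omega$ be given by requiring every coordinate of $z=(z^1,\dots,z^{k-1})$ and $y$ to lie in $(-2,3)$. The reference terms are

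$$f_j=\varphi(w_j,z^j)\quad(j<k),\qquad f_k=-\sum_{j<k}w_j+\kappa\|z\|^2+\kappa\sum_i(y_i^2-y_i).$$

By (9), we have $F\ge0$ at all feasible points. For every $0$–$1$ vector $e$ there is a feasible point with $(z,y)=e$ and $F=0$. To find it, choose $t_j\in[0,1]$ with $\pi(t_j)=z^j$ and put $w_j=t_j+\kappa\|z^j\|^2$.

For each such $e$, replace $f_k$ by $f_k-\kappa\beta((z,y)-e)$. The new term is convex, its gradient has norm at least one, and its Hessian has norm at most $4\kappa$. The new optimal value is at most $-\kappa/200$. There are $2^pN^{k-1}$ perturbations, and their supports are disjoint.

Choose the largest $m$ with $\kappa/200>\varepsilon$. Then $N$ is of order $\varepsilon^{-1/(1+\nu)}$, and $\kappa n\le1$ for small $\varepsilon$. The Lipschitz constants and the ranges of all terms on $L$ are then bounded in terms of $k$, and (A3) holds with $\gamma_j=2/3$. Lemma 6.1 completes the proof of (i).

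(ii) Let $L=[0,1]^n$ and $\Omega=(-2,3)^n$, with variables $w\in\mathbb R^{k-1}$ and $y\in\mathbb Z^p$. Take

$$f_j=w_j-\frac{w_j^2}{10}\quad(j<k),\qquad f_k=-\sum_{j<k}w_j+\frac{\|w\|^2}{10}+\frac1{10}\sum_i(y_i^2-y_i).$$

The first $k-1$ terms have positive derivatives on $\Omega$, and $F=0$ at feasible points. For

$$e\in\{1/N,2/N,\dots,1\}^{k-1}\times\{0,1\}^p,$$

subtract $\beta(N((w,y)-e))/(10N^2)$ from $f_k$. This term remains convex. All Hessians are bounded independently of $N$, and all gradients have norm at least $2/3$ on $L$. Apply Lemma 6.1 with the largest integer $N$ such that $1/(2000N^2)>\varepsilon$. □

On these classes and for fixed $k$, the bounds of Theorems 4.6 and 6.2 differ by a factor polynomial in $p$ and $\log(1/\varepsilon)$.

### 6.2 Necessity of the slope bound

We finally show that smoothness alone does not lower the exponent for two terms. The construction is self-similar, in the manner of Whitney's example [23]. The following lemma provides one step of it. Its proof uses the binary tree representation of a linear order that is familiar from differential privacy and learning theory; see, for instance, [12, 17] for related matrix bounds.

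**LEMMA 6.3.** *Let $M=2^l$ be sufficiently large, and put $\tau=1/(4M)$ and $\lambda=\tau^{1/4}$. Let*

$$Q=\{(t,z)\in\mathbb R\times\mathbb R^{2M-2}\mid |t|\le1,\ \|z\|\le1\}.$$

*There are $C^\infty$ functions $h_-\le h_+$ of $(t,z)$ with the following properties.*

*(a) Both have positive derivative in $t$. The function $h_-$ is concave in $z$, and $h_+$ is convex in $z$.*

*(b) $h_\pm(t,z)=t\pm\|z\|^2$ outside a compact subset of the interior of $Q$.*

*(c) The set $Q$ contains $M$ cells $\{(t_i+\tau t,z_i+\lambda z)\mid(t,z)\in Q\}$ with disjoint ranges in the first coordinate. There are linear functions $A_i$ of norm at most one such that, for $(t,z)\in Q$,*

$$h_\pm(t_i+\tau t,z_i+\lambda z)=t_i+A_i(z_i+\lambda z)+\lambda^2\big(t\pm\|z\|^2\big). \tag{10}$$

*Proof.* Index the coordinates of $z$ by the nodes, other than the root, of a complete binary tree with leaves $1,\dots,M$. Let $P_i$ be the indicator vector of the path to leaf $i$. Let $R_i$ have entry $1$ at each left sibling and $-1$ at each right sibling of a node on this path, and zero elsewhere. Both vectors have norm $\sqrt l$, and $R_j^TP_i=\operatorname{sign}(j-i)$. Put

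$$z_i=l^{-3}P_i,\qquad A_i(z)=l^{-1}R_i^Tz,\qquad T_i(z)=\|z\|^2-\|z-z_i\|^2.$$

The functions $T_i$ are affine. On the ball $\|z-z_i\|\le2\lambda$ we have, for all $j$,

$$A_j(z)=l^{-4}\operatorname{sign}(j-i)+O(\lambda),\qquad T_j(z)=O(l^{-5}). \tag{11}$$

Let $t_i=-1/2+(i-1/2)/M$ and $\omega=(\tau^{-1/2}-1)/(2M)$. Both $\lambda$ and $\omega$ are exponentially small in $l$.

Given $t$, let $t_i$ be the nearest of these points, with ties resolved toward the smaller index. Let $\theta(t)$ be $(\tau^{-1/2}-1)(t-t_i)$ truncated to $[-\omega,\omega]$. Define

$$\phi_-(t,\cdot)=\min\{A_i+T_i+\theta(t),\ \ A_j+T_j-\omega\ \ (j>i)\},$$

$$\phi_+(t,\cdot)=\max\{A_i-T_i+\theta(t),\ \ A_j-T_j+\omega\ \ (j<i)\}.$$

Both functions are nondecreasing in $t$. This includes the points where $i$ increases, since there the minimum loses one entry and the maximum gains one. The function $\phi_-$ is concave in $z$, the function $\phi_+$ is convex in $z$, and $\phi_--\phi_+\le2T_i$.

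Convolve both functions with a nonnegative smooth radial kernel of integral one, supported in the open ball of radius $\tau$. Denote the results by $\tilde\phi_\pm$. Monotonicity, concavity and convexity are preserved. The kernel is even in $z$, so

$$\tilde\phi_--\tilde\phi_+\le2\max_iT_i\le2\|z\|^2 .$$

Let $0\le\chi\le1$ be smooth, supported in the interior of $Q$, and equal to one for $|t|\le1/2$, $\|z\|\le1/2$. Its first and second derivatives can be bounded independently of $l$. Set

$$h_\pm=t\pm\|z\|^2+\chi\,\tilde\phi_\pm .$$

Then $h_-\le h_+$ and (b) holds. On $Q$, the functions $\tilde\phi_\pm$ and their gradients in $z$ are $O(l^{-1/2})$. Hence

$$\partial_th_\pm\ge1-O(l^{-1/2}),\qquad \pm\nabla_z^2h_\pm\succeq\big(2-O(l^{-1/2})\big)I,$$

which proves (a).

By (11), the first entries in the minimum and the maximum are the active ones for $|t-t_i|<2\tau$ and $\|z-z_i\|\le2\lambda$. They are affine there, so the convolution does not change them on the $i$th cell. On this cell,

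$$h_\pm(t,z)=t_i+\tau^{-1/2}(t-t_i)+A_i(z)\pm\|z-z_i\|^2,$$

which is (10). □

**THEOREM 6.4.** *For every $\vartheta>0$ there are a dimension $n$, a box $L$ and constants $K,H,r$ with the following property. For continuous problems with two $C^2$ pseudoconvex terms satisfying (A1) and (A2) with $\nu=1$, every algorithm needs $\Omega(\varepsilon^{-1+\vartheta})$ evaluations in the worst case.*

*Proof.* Fix $M$ as in Lemma 6.3, and put $h^1_\pm=h_\pm$. Obtain $h^{q+1}_\pm$ from $h_\pm$ by replacing $t\pm\|z\|^2$ in (10) with $h^q_\pm(t,z)$, in every cell. By (b), these functions are smooth. They satisfy $h_-^q\le h^q_+$ as well as (a) and (b). There are $M^q$ innermost cells, and their ranges in $t$ are disjoint.

Let $\psi_\pm(w,z)$ be the solution $t$ of $h^q_\pm(t,z)=w$. Take

$$f_1=\psi_-,\qquad f_2=-\psi_+,$$

with $n=2M-1$, $L=[-2,2]^n$, $\Omega=(-4,4)^n$ and $r=1$. By (a), both terms have convex level sets and nonzero gradients, so they are pseudoconvex. Since $h_-^q\le h_+^q$, we have $f_1+f_2\ge0$.

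In a cell of depth $i$, the local coordinates are

$$t'=\tau^{-i}(t-\bar t),\qquad z'=\lambda^{-i}(z-\bar z),\qquad w'=\lambda^{-2i}(w-\bar A(z)).$$

Here $\bar A$ is affine, with slope at most $1+\lambda+\lambda^2+\dots\le2$. Thus the map $(w,z)\mapsto(w',z')$ has Lipschitz constant at most $4\lambda^{-2i}$.

Near each point of $\Omega$, the functions $\psi_\pm$ are copies of the corresponding functions for $q=1$ in such coordinates, with $(w',z')$ in a fixed bounded set. Their gradients are therefore $O(\tau^i\lambda^{-2i})=O(1)$, and their Hessians are $O(\tau^i\lambda^{-4i})=O(1)$. Hence $K$ and $H$ can be chosen independently of $q$.

Now select one innermost cell. In its local coordinates, replace $t'-\|z'\|^2$ in $h_-^q$ by

$$t'-\|z'\|^2+\beta(t',z').$$

The result is still concave in $z'$, and its derivative in $t'$ is at least $1/3$. The new term $f_1$ is therefore pseudoconvex and $C^2$, with derivative bounds independent of $q$.

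Consider the point with $z'=0$ and $w'=\beta(0)$. It lies in $L$, because (a) and (b) show that the modified function $h_-^q$ maps $Q$ into $[-2,1]$. At this point $f_1+f_2=-\tau^q/200$.

The term $f_1$ changes only where its reference value belongs to the $t$-range of the selected cell. These closed sets are disjoint for different cells. Choose the largest $q$ with $\tau^q/200>\varepsilon$. Lemma 6.1 gives the lower bound

$$\Omega(M^q)=\Omega\big(\varepsilon^{-\log M/\log(4M)}\big).$$

The exponent tends to one as $M$ grows. □

## 7 Conclusions

Supporting hyperplane techniques can minimize sums of $f^\circ$-pseudoconvex functions globally. One scalar per term determines the weights of all hyperplanes. Under (A1)–(A3) and for fixed $k$, the optimal exponent of $1/\varepsilon$ in the number of evaluations is $(k-1)/(1+\nu)$, once there are sufficiently many continuous variables. For Lipschitz gradients this is half the exponent of level enumeration, and $k-1$ continuous variables suffice for the lower bound. For general nonsmooth terms, and for two smooth terms without a slope bound, the exponent of level enumeration cannot be improved uniformly over the dimension.

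Two questions remain open here: the smallest dimension in which the lower bound holds for $\nu<1$, and the exact exponent for three or more smooth terms without (A3). The algorithm has not been tested numerically.
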